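# Convergence of random subspace Newton schemes in Hilbert space without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function on a separable Hilbert space is to be minimized by Newton-type steps, each confined to a random subspace. We ask when this works with no truncation of the space and no regularization. Throughout, the function is bounded below and has a Lipschitz gradient, and the subspaces span the space densely. If they are i.i.d., or driven by a uniformly ergodic Markov chain, a noisy scheme with clipped Hessian estimates and standard stepsize and noise conditions drives the cost to its infimum almost surely. For strongly convex costs, this scheme and exact minimization over the subspaces both converge in norm. In particular, i.i.d. products of arbitrary orthogonal projections converge strongly. For exact minimization of a strongly convex quadratic, every stationary ergodic sequence of subspaces of finite mean dimension gives norm convergence, while every law of the dimension with infinite mean admits a counterexample. Finally, exact minimization along a geometrically ergodic chain of lines can fail for a nonquadratic cost whose condition number is arbitrarily close to one.

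*Key words:* Stochastic approximation, Hilbert spaces, random subspaces, Newton method, products of projections, Markov sampling.

## 1 Introduction

Let $\xi$ be a random variable with law $\mu$ on a Borel set $B\subset\mathbb R$, let $\mathscr H=L^2(\mu)$, and let $h:\mathbb R\times B\to[0,\infty)$ be measurable. Consider the problem

$$\min_{f\in\mathscr H}\ F(f):=\mathbb E\,[h(f(\xi),\xi)]. \tag{1}$$

It arises in stochastic programming, where $f(\xi)$ is the decision taken once the scenario $\xi$ is known. Primes will denote derivatives in the first argument of $h$.

**Assumption 1.1** *Each $h(\cdot,z)$ is strictly convex and twice continuously differentiable, with $h''\le L$. Moreover $\mathbb E\,h(0,\xi)<\infty$, and $h(y,z)\ge c_0y^2-c_1$ for some constants $c_0,c_1>0$.*

Under this assumption $f^*(z)=\arg\min_y h(y,z)$ belongs to $\mathscr H$ and is the unique solution of (1).

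Kulkarni and Borkar [13] proposed to learn $f^*$ from noisy observations by Newton steps in small random subspaces. They first replace $\mathscr H$ by the span of $N$ basis functions, so their iterates aim at an approximation of $f^*$, and $N$ must be chosen from prior information. Our subject is whether this first step is needed. Do steps in random subspaces of the whole of $\mathscr H$ reach the minimizer itself?

The difficulty is the following. Finite dimensional analyses rest on the smallest eigenvalue of the mean projection onto the random subspace. For subspaces of bounded dimension in an infinite dimensional space, this operator has finite trace, and there is no spectral gap. The error might then move indefinitely into directions that are sampled more and more rarely. We show that this can happen, and that it depends on the order in which the subspaces appear.

We study schemes in which the law of the subspaces does not depend on the iterate. The cost is convex and bounded below with a Lipschitz gradient, and the subspaces span $\mathscr H$ densely. The contributions are as follows.

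1. Under independent or uniformly ergodic sampling, no further condition on the subspaces is needed (Theorem 1). This covers noisy Newton steps with clipped Hessian estimates, and exact minimization of strongly convex costs. It solves (1) under Assumption 1.1 when a uniformly bounded orthonormal basis is available. It also gives strong convergence of i.i.d. products of arbitrary orthogonal projections.
2. For exact minimization of a strongly convex quadratic, stationarity and ergodicity suffice if the mean dimension is finite (Theorem 2). No weaker condition on the law of the dimension will do (Theorem 3).
3. Neither result extends to exact minimization of nonquadratic costs under geometrically ergodic sampling. It can fail with one dimensional subspaces, for a problem of the form (1) with $h''$ arbitrarily close to $1$ (Theorem 4).

Section 2 reviews earlier work. Section 3 presents the algorithm and the first result. Section 4 explains the role of finite dimensional subspaces. Section 5 contains the convergence analysis and the nonquadratic counterexample, and Section 6 concludes.

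## 2 Background

### 2.1 Stochastic approximation

Let $\{\varphi_i\}$ be an orthonormal basis of $\mathscr H$. The gradient of (1) at $f$ is the function $z\mapsto h'(f(z),z)$. Its natural estimate, $h'(f(\xi),\xi)\sum_i\varphi_i(\xi)\varphi_i$, does not in general belong to $\mathscr H$. Sieve methods [3,7,20] work in a growing number of leading coordinates, all of which are updated at each step.

Random subspace methods update only a few coordinates. Randomized subspace Newton is analyzed in finite dimension in [8], and random sweeping over finitely many blocks of a Hilbert space in [4]. Griebel and Oswald [9] allow infinitely many independently drawn subspaces for a quadratic cost, but shrink the iterate at every step. The doubly stochastic gradient method [5] also shrinks the iterate, through a ridge penalty. For linear problems with ergodic data and stepsizes $1/n$, see Walk and Zsidó [19].

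### 2.2 Products of projections

Let $P_n$ be the orthogonal projection onto a closed subspace $V_n$. Minimizing $\frac12\|x\|^2$ over $x_{n-1}+V_n$ gives

$$x_n=(I-P_n)\cdots(I-P_1)x_0. \tag{2}$$

For finitely many subspaces, (2) converges in norm if their order is cyclic [10], and weakly for every order [1]. Whether it always converges in norm was open for nearly fifty years. The negative answer is due to Paszkiewicz and to Kopecká and Müller; see [12]. Their constructions use the fact that a long product of projections can turn a vector while hardly shortening it. We use this fact too.

For an i.i.d. order, norm convergence was proved by Kwapień and Mycielski [14] when the $V_n$ are lines, and by Melo, da Cruz Neto and de Brito [15] for a finite family of subspaces. These are the closest results known to us. Theorem 1 allows any family of subspaces, nonquadratic costs, noise and uniformly ergodic sampling. Its last step adapts an argument of Jones [11] for projection pursuit.

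## 3 The stochastic approximation algorithm

From now on $\mathscr H$ is any separable real Hilbert space.

**Assumption 3.1** *$F:\mathscr H\to\mathbb R$ is convex, bounded below and Fréchet differentiable, and $\nabla F$ is $L$-Lipschitz.*

A gradient step of length $1/L$ gives the standard bound

$$\|\nabla F(x)\|^2\le 2L\,(F(x)-\inf F). \tag{3}$$

The initial point $x_0$ is deterministic, and we write $g_n=\nabla F(x_n)$.

### 3.1 Random subspaces

Let $S$ be a standard Borel space. Each $s\in S$ labels a closed subspace $V(s)$ with orthogonal projection $P(s)$, and $s\mapsto P(s)x$ is measurable for every $x$. For a probability $\pi$ on $S$, put

$$C=\int P(s)\,\pi(ds),\qquad |g|_C^2=\langle g,Cg\rangle .$$

**Definition 3.1 (Spanning law)** *The law $\pi$ is spanning if $C$ is injective, that is, if no nonzero vector is orthogonal to $\pi$-almost every $V(s)$.*

Without this property some direction is never explored. Given a random sequence $\{s_n\}$, we write $V_n=V(s_n)$ and $P_n=P(s_n)$.

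**Assumption 3.2** *With respect to a filtration $\{\mathscr F_n\}$, the sequence $\{s_n\}$ is a Markov chain with kernel $p$ and a spanning invariant law $\pi$. There are $m\ge1$, $\delta>0$ and a probability $\nu$ such that $p^m(s,\cdot)\ge\delta\nu$ for all $s$.*

The last condition is Doeblin's form of uniform ergodicity [16]. Independent sampling is the case $m=\delta=1$.

### 3.2 The algorithm

Fix $\kappa\in(0,1]$.

> **Algorithm 1. Random subspace Newton scheme**
>
> For $n=1,2,\dots$
>
> i. Draw the subspace $V_n$.
>
> ii. Choose a self-adjoint operator $K_n$ on $V_n$ with spectrum in $[\kappa,1]$.
>
> iii. Observe $P_ng_{n-1}+w_n$, where $w_n\in V_n$ is the error.
>
> iv. Set $x_n=x_{n-1}-a_nK_n(P_ng_{n-1}+w_n)$.

For a Newton step, $K_n$ is the inverse of an estimate of the Hessian on $V_n$, with its eigenvalues clipped and its scale absorbed into $a_n$. The estimate may come from a faster recursion, and it need not converge.

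Let $\mathscr F_{n-1}\subset\mathscr F_{n-1}^+\subset\mathscr F_n$. We require that $s_n$ and $K_n$ be $\mathscr F^+_{n-1}$-measurable and that $w_n$ be $\mathscr F_n$-measurable. Put $b_n=\mathbb E[w_n|\mathscr F^+_{n-1}]$ and $D_n=F(x_n)-\inf F$.

**Assumption 3.3** *The stepsizes are deterministic and nonincreasing, with $a_1\le\kappa/(4L)$ and $\sum a_n=\infty$. For some deterministic $\beta_n,\sigma_n$ with $\sum(a_n\beta_n^2+a_n^2\sigma_n^2)<\infty$,*

$$\|b_n\|^2\le\beta_n^2(1+D_{n-1}),\qquad \mathbb E\big[\|w_n\|^2\,\big|\,\mathscr F^+_{n-1}\big]\le\sigma_n^2(1+D_{n-1}).$$

For strongly convex $F$ we also consider the *exact scheme*, in which the minimization in each subspace is run to completion:

$$x_n=\arg\min\{F(x):x\in x_{n-1}+V_n\}. \tag{4}$$

For a quadratic this is one full Newton step in $V_n$.

**Theorem 1** *Let Assumptions 3.1 and 3.2 hold.*

*(a) Under Assumption 3.3, Algorithm 1 satisfies $F(x_n)\to\inf F$ a.s. If $F$ is strongly convex, $x_n$ converges in norm to its minimizer a.s.*

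*(b) If $F$ is strongly convex, the exact scheme converges in norm to its minimizer a.s.*

The proof is in Section 5. The first claim requires neither bounded iterates nor the existence of a minimizer.

To apply the theorem to (1), suppose $\sup_i\|\varphi_i\|_\infty<\infty$ and fix any $k\ge1$. Draw i.i.d. sets $J_n$ of $k$ indices, such that every index has positive probability of being included. Let $V_n=\operatorname{span}\{\varphi_i:i\in J_n\}$.

After choosing $K_n$, receive a fresh sample $\xi_n$ and observe two noisy values $Y_n^\pm$ of $h(x_{n-1}(\xi_n)\pm\tau_n,\xi_n)$. Given $\mathscr F_{n-1}^+$ and $\xi_n$, the noises have mean zero and uniformly bounded variance. In step iii use

$$\frac{Y_n^+-Y_n^-}{2\tau_n}\sum_{i\in J_n}\varphi_i(\xi_n)\varphi_i,\qquad\text{with}\quad \tau_n=n^{-1/4},\quad a_n=\frac{\kappa}{4Ln}.$$

**Corollary 3.1** *Under Assumption 1.1, this scheme satisfies $\|x_n-f^*\|\to0$ a.s.*

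**Proof :** Since $h\ge0$ and $h''\le L$, we have $h'^2\le2Lh$ and $h(y,z)\le2h(0,z)+Ly^2$. Hence $F$ is finite and satisfies Assumption 3.1. The symmetric difference quotient differs from $h'$ by at most $L\tau_n$. Therefore Assumption 3.3 holds with $\beta_n=L\tau_n$ and $\sigma_n=O(1/\tau_n)$.

By Theorem 1, the nonnegative functions $h(x_n(z),z)-h(f^*(z),z)$ tend to zero in $L^1(\mu)$ a.s. By strict convexity, every subsequence has a further subsequence along which $x_n\to f^*$ $\mu$-a.e. The bound $c_0x_n(z)^2\le h(x_n(z),z)+c_1$ gives uniform integrability of $x_n^2$, and norm convergence follows. □

Each step changes only $k$ coefficients. The number of stored coefficients is at most the number of distinct indices drawn so far.

**Corollary 3.2** *Let $\{P_n\}$ be i.i.d. orthogonal projections on $\mathscr H$, with any law. Almost surely, $(I-P_n)\cdots(I-P_1)$ converges strongly to the orthogonal projection onto $\ker C$.*

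**Proof :** Almost surely every $P_n$ vanishes on $\ker C$. Apply Theorem 1(b) to $\frac12\|x\|^2$ on $(\ker C)^\perp$, for a countable dense set of initial points. The products are contractions, so the convergence extends to all initial points. □

## 4 Justification for finite dimensional subspaces

Theorem 1 makes no use of the dimension of the subspaces. Dimension matters when the subspaces are supplied by data whose order we cannot control. This is the case in the Kaczmarz and least mean squares iterations, where $V_n$ is spanned by the $n$th regressor. In this section the cost is quadratic and there is no noise. We ask:

"Which laws of $\dim V_n$ guarantee convergence for every stationary ergodic sequence?"

**Theorem 2** *Let $\{A_n\}$ be a stationary ergodic sequence of self-adjoint operators with $0\le A_n\le I$ and $\mathbb E\operatorname{tr}A_1<\infty$. Almost surely, $(I-A_n)\cdots(I-A_1)$ converges strongly to the orthogonal projection onto $\ker\mathbb EA_1$.*

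*In particular, let $F$ be a strongly convex quadratic with bounded Hessian, and let $\{V_n\}$ be stationary and ergodic with a spanning law. If $\mathbb E\dim V_1<\infty$, the exact scheme converges in norm to the minimizer a.s.*

### 4.1 An estimate of N

The proof rests on an estimate in which a truncation level $N$ appears, although the scheme does not use one. Put $T_n=I-A_n$ and $\lambda_i=\mathbb E\langle\varphi_i,A_1\varphi_i\rangle$, and let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm.

**Lemma 4.1** *Let $\{A_n\}$ be stationary with $0\le A_n\le I$. For all $n$ and $N$,*

$$\mathbb E\|A_n^{1/2}T_{n-1}\cdots T_1\|_{HS}^2\le\frac Nn+4\sum_{i>N}\lambda_i. \tag{5}$$

*The same bound holds for $\mathbb E\|T_n\cdots T_2A_1^{1/2}\|^2_{HS}$.*

**Proof :** For a unit vector $\varphi$, let $y_j=T_j\cdots T_1\varphi$ and $\ell(\varphi)=\sum_{j\le n}\langle y_{j-1},A_jy_{j-1}\rangle$. Since $A_j\le I-T_j^2$,

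$$\ell(\varphi)\le1-\|y_n\|^2\le2\langle\varphi-y_n,\varphi\rangle=2\sum_{j\le n}\langle A_jy_{j-1},\varphi\rangle\le2\sqrt{\ell(\varphi)}\,\Big(\sum_{j\le n}\langle\varphi,A_j\varphi\rangle\Big)^{1/2}.$$

The second inequality is $\|\varphi-y_n\|^2\ge0$. It follows that $\mathbb E\,\ell(\varphi_i)\le\min(1,4n\lambda_i)$.

Let $e_n$ denote the left side of (5). Removing the factor $T_1$ cannot decrease the norm, so $e_{n+1}\le e_n$ by stationarity. Thus

$$ne_n\le\sum_{j\le n}e_j=\sum_i\mathbb E\,\ell(\varphi_i)\le N+4n\sum_{i>N}\lambda_i .$$

For the last claim, apply this argument to $(A_n,\dots,A_1)$ and take adjoints. □

The bound on $\ell$ is a worst-case loss bound of the kind in [2]. For independent sampling in $\mathbb R^N$, a related bound of order $N/n$ appears in [6]. Estimate (5) controls the expected squared residual at step $n$ without any mixing assumption.

**Proof of Theorem 2 :** For fixed $j$, the positive operators $(T_n\cdots T_{j+1})^*(T_n\cdots T_{j+1})$ decrease with $n$. Let $G_j$ be their strong limit. Then $G_0=T_1G_1T_1$, and $G_1$ is obtained from $G_0$ by shifting the sequence.

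Since $\sum\lambda_i<\infty$, the last claim of Lemma 4.1 gives $A_1^{1/2}G_1A_1^{1/2}=0$ a.s. Hence $G_1A_1=A_1G_1=0$, and so $G_0=G_1$. By ergodicity, $G_0$ equals a deterministic operator $G$ a.s. Taking expectations in $GA_1=0$ gives $G\,\mathbb EA_1=0$. Therefore

$$\lim_n\|T_n\cdots T_1x\|^2=\langle x,Gx\rangle=0\qquad\text{for all }x\perp\ker\mathbb EA_1 .$$

On $\ker\mathbb EA_1$, every $T_n$ is a.s. the identity.

For the second statement, use the inner product defined by the Hessian. This preserves dimensions and the spanning property, and the error then evolves by (2). □

### 4.2 Necessity of finite mean dimension

We need two devices, which are used again in Section 5.4.

A *word* $w$ is a finite list of subspaces, of length $|w|$. Take countably many words with weights $p_w>0$ such that $\sum p_w|w|=1$. Draw words independently, with probabilities proportional to $p_w$, and concatenate them. The pair (current word, position in it) is an irreducible positive recurrent Markov chain. Each of its states $(w,t)$ has stationary probability $p_w$. The chain is aperiodic if some word has length one.

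For orthonormal vectors $u,v$ and an integer $Z\ge1$, the *rotation word* with source $u$ and target $v$ consists of the lines spanned by

$$\cos\Big(\frac{\pi t}{2Z}\Big)v-\sin\Big(\frac{\pi t}{2Z}\Big)u,\qquad t=0,\dots,Z.$$

**Lemma 4.2** *Let $G(\alpha u+\beta v)=G_1(\alpha)+G_2(\beta)$, where $G_1,G_2$ are even, vanish at $0$, and have second derivatives in $[\frac12,2]$. Exact minimization of $G$ along the rotation word takes $\alpha u$ to a point $\beta v$ with*

$$(1-\pi^2/Z)\,G_1(\alpha)\le G_2(\beta)\le G_1(\alpha).$$

**Proof :** After step $t-1$ the gradient is orthogonal to line $t-1$. The slope along line $t$ is therefore at most $\|\nabla G\|\pi/(2Z)$. The curvature is at least $\frac12$, so step $t$ lowers $G$ by at most the square of this slope. Since $\|\nabla G\|^2\le4G$, this is at most $\pi^2G_1(\alpha)/Z^2$. Step $0$ does nothing, and the last step sets the coefficient of $u$ to zero. □

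**Theorem 3** *Let $\rho$ be a probability on the positive integers with infinite mean, let $\epsilon\in(0,1)$, and let $F(x)=\frac12\|x\|^2$ on $\ell^2$. There are a stationary ergodic Markov chain of subspaces, with a spanning law and $\dim V_n\sim\rho$, and a point $x_0\ne0$, such that the exact scheme satisfies*

$$\mathbb P\big(F(x_n)\ge(1-\epsilon)F(x_0)\text{ for all }n\big)\ge1-\epsilon. \tag{6}$$

**Proof :** Choose integers $Z_i$, $i\ge1$, with $\sum\pi^2/Z_i\le\epsilon$. As $\rho$ has infinite mean, we can recursively choose disjoint finite subsets $\mathcal D_i$ of its support such that the numbers

$$\psi_i=\frac{\epsilon}{2(Z_i+1)}\sum_{d\in\mathcal D_i}d\,\rho(d)$$

are positive and satisfy $\sum\psi_i/\psi_{i+1}\le\epsilon/2$. Split an orthonormal basis into an infinite set of *idle* vectors and finite *layers* $\Lambda_0,\Lambda_1,\dots$, with $|\Lambda_{i-1}|,|\Lambda_i|\ge\max\mathcal D_i$.

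A word of level $i$ and size $d\in\mathcal D_i$ matches $d$ distinct sources in $\Lambda_{i-1}$ with $d$ distinct targets in $\Lambda_i$. Its $t$th subspace is the sum of the $t$th lines of the $d$ corresponding rotation words, with $Z=Z_i$. Divide the weight $\epsilon\rho(d)/(2(Z_i+1))$ equally among all such words.

For each $d$, give the unused part of the mass $\rho(d)$ to an idle word of length one, namely the span of the first $d$ idle vectors. The stationary law is then spanning, the dimension has law $\rho$, and the initial word is idle with probability at least $1-\epsilon/2$.

Take $x_0\in\Lambda_0$. Suppose that between two words the iterate is a multiple of some $u\in\Lambda_i$. Only words having $u$ as a source or a target can change it. By symmetry these have total weights $\psi_{i+1}/|\Lambda_i|$ and $\psi_i/|\Lambda_i|$ respectively, where $\psi_0=0$.

Thus, except with probability at most $\psi_i/\psi_{i+1}$, the next such word has $u$ as a source. By Lemma 4.2 it carries the iterate to $\Lambda_{i+1}$ and preserves at least a fraction $1-\pi^2/Z_{i+1}$ of $F$. Summing the failure probabilities gives (6). □

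## 5 Convergence analysis

### 5.1 Preliminaries

Both parts of Theorem 1 follow from the next statement. Write $t_n=a_1+\dots+a_n$.

**Proposition 5.1** *Let Assumptions 3.1 and 3.2 hold, and let $a_n>0$ be deterministic and nonincreasing with $t_n\to\infty$. Suppose $x_n-x_{n-1}=d_n+M_n$, where $d_n\in V_n$ is $\mathscr F_n$-measurable and $\{M_n\}$ is a martingale difference sequence for $\{\mathscr F_n\}$. Suppose also that $F(x_n)$ has a finite limit a.s. and that*

$$\sum_n\mathbb E\Big[\frac{\|d_n\|^2}{a_n}+\|M_n\|^2+a_n\|P_ng_{n-1}\|^2\Big]<\infty. \tag{7}$$

*Then $F(x_n)\to\inf F$ a.s.*

The plan is to split $x_n$ into a part that converges in norm and a part that is nearly orthogonal to $g_n$ along a subsequence.

We use the standard splitting of a Markov chain [16]. Fix $j\in\{1,\dots,m\}$ and put $n_i=j+im$ for $i\ge0$. Let $\theta(s,\cdot)\le1$ be a jointly measurable density of $\delta\nu$ with respect to $p^m(s,\cdot)$. Adjoin i.i.d. uniform variables $u_i$ on $[0,1]$, independent of everything else, and set

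$$\chi_i=\mathbf 1\{u_i\le\theta(s_{n_{i-1}},s_{n_i})\},\qquad\mathscr G_i=\mathscr F_{n_i}\vee\sigma(u_1,\dots,u_i).$$

Given $\mathscr G_{i-1}$, the law of $s_{n_i}$ on $\{\chi_i=1\}$ is $\delta\nu$. On $\{\chi_i=0\}$ it is $q(s_{n_{i-1}},\cdot)$, where $q=p^m-\delta\nu$ has total mass $1-\delta$. Iterating $\pi=\delta\nu+\pi q$ gives $\pi=\sum_{r\ge0}\delta\nu q^r$. Hence

$$C=\sum_{r\ge0}C_r,\qquad C_r=\int P\,d(\delta\nu q^r),\qquad\|C_r\|\le\delta(1-\delta)^r .$$

For $0\le k\le i$ let $U_{k,i}=\prod_{l=k+1}^i(1-\chi_l)$. Then

$$\mathbb E[U_{k,i}|\mathscr G_k]=(1-\delta)^{i-k},\qquad\sum_{k=1}^i\chi_kU_{k,i}\le1. \tag{8}$$

Moreover, for $1\le k\le i$ and any $\mathscr G_{k-1}$-measurable vector $g$,

$$\mathbb E\big[\chi_kU_{k,i}\|P_{n_i}g\|^2\,\big|\,\mathscr G_{k-1}\big]=\langle g,C_{i-k}\,g\rangle. \tag{9}$$

### 5.2 Decomposition of the iterates

The next two lemmas assume the hypotheses of Proposition 5.1.

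**Lemma 5.1** *Almost surely $x_n=v_n+R_n$, where $v_n$ converges in norm and, for a finite random $\Gamma$,*

$$|\langle g,R_n\rangle|\le\Gamma\sqrt{t_n}\,|g|_C\qquad\text{for all }g\in\mathscr H\text{ and all }n.$$

**Proof :** The series $\sum M_n$ is an $L^2$-bounded martingale, so it converges. It therefore suffices to decompose the partial sums of $\sum_{i\ge1}d_{n_i}$ for each of the $m$ values of $j$. Put

$$Y_{k,i}=\mathbb E[U_{k,i}d_{n_i}|\mathscr G_k],\qquad R_{k,i}=\mathbb E[\chi_kU_{k,i}d_{n_i}|\mathscr G_{k-1}].$$

Since $U_{k,i}=U_{k-1,i}+\chi_kU_{k,i}$, we have $\mathbb E[Y_{k,i}|\mathscr G_{k-1}]=Y_{k-1,i}+R_{k,i}$. Also $Y_{i,i}=d_{n_i}$. Thus

$$d_{n_i}=Y_{0,i}+\sum_{k=1}^i\big(Y_{k,i}-\mathbb E[Y_{k,i}|\mathscr G_{k-1}]\big)+\sum_{k=1}^iR_{k,i}. \tag{10}$$

We treat the three terms in turn. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E\|Y_{k,i}\|^2\le(1-\delta)^{i-k}\,\mathbb E\|d_{n_i}\|^2 .$$

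By (7), $\Sigma:=\sum_n\mathbb E\|d_n\|^2$ is finite. So $\sum_iY_{0,i}$ converges absolutely a.s.

For each fixed lag $r=i-k$, the middle terms are martingale differences in $k$. Their sum converges a.s. By Doob's inequality, the supremum of the norms of its partial sums has mean at most $2(1-\delta)^{r/2}\sqrt\Sigma$. These suprema are thus a.s. summable in $r$. By dominated convergence, the sum over $i$ of the middle term of (10) converges in norm a.s.

For the last term, put $z_{k,i}^2=\mathbb E[\chi_kU_{k,i}\|d_{n_i}\|^2|\mathscr G_{k-1}]$. We have $\langle g,d_{n_i}\rangle=\langle P_{n_i}g,d_{n_i}\rangle$, so (9) gives

$$|\langle g,R_{k,i}\rangle|\le\langle g,C_{i-k}\,g\rangle^{1/2}z_{k,i}.$$

This holds a.s. for a countable dense set of $g$, and then for all $g$ by continuity. Let $\zeta_i^2=\sum_{k\le i}z_{k,i}^2$. By (8), $\mathbb E\zeta_i^2\le\mathbb E\|d_{n_i}\|^2$. Two more applications of Cauchy–Schwarz give

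$$\Big|\Big\langle g,\sum_{i:\,n_i\le n}\sum_{k=1}^iR_{k,i}\Big\rangle\Big|\le|g|_C\sum_{i:\,n_i\le n}\zeta_i\le|g|_C\sqrt{t_n}\,\Big(\sum_i\frac{\zeta_i^2}{a_{n_i}}\Big)^{1/2}.$$

The last series is a.s. finite by (7). □

The bound holds for all $g$ at once. We may therefore apply it to $g_n$, which depends on all the earlier subspaces.

**Lemma 5.2** *Almost surely, $\liminf_n t_n|g_n|_C^2=0$.*

**Proof :** Fix any $j$. Put $\gamma_k=g_{n_k}$ and $\Delta_l=\sum_{n_{l-1}<n\le n_l}\|x_n-x_{n-1}\|$. Then $\Delta_l$ is $\mathscr G_l$-measurable and $\sum\mathbb E\Delta_l^2<\infty$. For $1\le k\le i$, the Lipschitz property gives $\|\gamma_{k-1}-g_{n_i-1}\|\le L\sum_{l=k}^i\Delta_l$. Since $\sum_{r\ge1}r^{-2}\le2$,

$$\|P_{n_i}\gamma_{k-1}\|^2\le2\|P_{n_i}g_{n_i-1}\|^2+4L^2\sum_{l=k}^i(1+i-l)^2\Delta_l^2 .$$

Multiply by $a_{n_i}\chi_kU_{k,i}$, take expectations, and sum over $k\le i$. Using (8), (9) and $\sum_{k\le l}\chi_kU_{k,i}\le U_{l,i}$, we obtain

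$$\begin{aligned}\sum_{k\le i}a_{n_i}\mathbb E\langle\gamma_{k-1},C_{i-k}\gamma_{k-1}\rangle\le{}&2\sum_ia_{n_i}\mathbb E\|P_{n_i}g_{n_i-1}\|^2\\&+4L^2a_1\sum_{r\ge0}(1+r)^2(1-\delta)^r\sum_l\mathbb E\Delta_l^2<\infty.\end{aligned}$$

Keep only the terms with $i\le2k$, for which $a_{n_i}\ge a_{n_{2k}}$. The omitted lags satisfy $\sum_{r>k}\|C_r\|\le(1-\delta)^k$, and $\gamma_k$ is a.s. bounded by (3). Hence

$$\sum_ka_{n_{2k}}|\gamma_{k-1}|_C^2<\infty\quad\text{a.s.}$$

The sequence $a_n/t_n$ is nonincreasing and, since $t_n\to\infty$, not summable. So it is not summable along the arithmetic progression $n_{2k}$ either. It follows that $\liminf_kt_{n_{2k}}|\gamma_{k-1}|_C^2=0$, which proves the claim. □

**Proof of Proposition 5.1 :** Fix a sample path on which $F(x_n)$ converges and both lemmas hold. Take a subsequence along which $t_n|g_n|_C^2\to0$. The $g_n$ are bounded and $C^{1/2}$ has dense range, so $g_n\to0$ weakly along it. For any $u\in\mathscr H$, convexity gives

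$$F(x_n)-F(u)\le\langle g_n,v_n-u\rangle+\langle g_n,R_n\rangle .$$

Along the subsequence, the first term tends to zero because $v_n$ converges in norm. The second tends to zero by Lemma 5.1. Hence $\lim F(x_n)\le F(u)$ for every $u$. □

### 5.3 Convergence of the two schemes

**Proof of Theorem 1 :** (a) The Lipschitz property of $\nabla F$ gives

$$D_n\le D_{n-1}-a_n\langle P_ng_{n-1},K_n(P_ng_{n-1}+w_n)\rangle+La_n^2\big(\|P_ng_{n-1}\|^2+\|w_n\|^2\big).$$

Put $\eta_n=a_n\beta_n^2/(2\kappa)+La_n^2\sigma_n^2$, which is summable. Using $\|P_ng_{n-1}\|\|b_n\|\le\frac\kappa2\|P_ng_{n-1}\|^2+\frac1{2\kappa}\|b_n\|^2$ and $La_n\le\kappa/4$, we get

$$\mathbb E[1+D_n|\mathscr F_{n-1}^+]\le(1+\eta_n)(1+D_{n-1})-\frac{\kappa a_n}4\|P_ng_{n-1}\|^2 .$$

As in [18], $(1+D_n)/\prod_{i\le n}(1+\eta_i)$ is a nonnegative supermartingale. Therefore $D_n$ converges a.s., $\mathbb ED_n$ is bounded, and $\sum a_n\mathbb E\|P_ng_{n-1}\|^2<\infty$. Condition (7) now holds with

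$$d_n=-a_nK_n(P_ng_{n-1}+b_n),\qquad M_n=-a_nK_n(w_n-b_n).$$

Proposition 5.1 gives $D_n\to0$. If $F$ is $\alpha$-strongly convex with minimizer $x^*$, then $\frac\alpha2\|x_n-x^*\|^2\le D_n$.

(b) In the exact scheme,

$$F(x_{n-1})-F(x_n)\ge\max\Big\{\frac\alpha2\|x_n-x_{n-1}\|^2,\ \frac1{2L}\|P_ng_{n-1}\|^2\Big\}. \tag{11}$$

Apply Proposition 5.1 with $a_n=1$ and $M_n=0$. □

### 5.4 Failure under geometric ergodicity

Geometric ergodicity is a usual hypothesis for Markov noise. In view of Theorems 1 and 2, one might expect it to suffice when the subspaces are lines and the cost is nearly quadratic. It does not. We use the following criterion [16]: an irreducible aperiodic countable chain is geometrically ergodic if the return time to some state has a finite exponential moment.

**Theorem 4** *Let $\epsilon\in(0,\frac12]$ and let $\mu$ be uniform on $B=(0,1)$. There is a cost $h$ satisfying Assumption 1.1, infinitely differentiable in $y$, with $|h''-1|\le\epsilon$, $f^*=0$ and $F(0)=0$, for which the following holds. For some $x_0\ne0$ and some stationary geometrically ergodic Markov chain of lines with a spanning law, the exact scheme satisfies (6).*

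In Theorem 3 a single vector was passed through infinitely many layers. This forced the weights $\psi_i$ to grow, and so required infinite mean dimension. Here each vector makes only finitely many moves, during which the nonlinearity passes its share of the cost to a successor.

**Proof :** *Step 1: the cost.* Let $B_c=(2^{-c-1},2^{-c})$ for $c\ge0$. For $z\in B_c$ with $c\ge1$, put

$$h(y,z)=\frac{y^2}2+\frac{\epsilon}{|B_c|}\Big(1-\cos\big(|B_c|^{1/2}y\big)\Big).$$

Elsewhere put $h(y,z)=y^2/2$. This $h$ has the stated properties.

We use mutually orthogonal layers, each a finite orthonormal set, whose sizes are fixed in Step 3. *Free* layers are supported on $B_0$. For each $c\ge1$ there are two further layers, $U_c$ and $W_c$, supported on $B_c$. Their elements are $|B_c|^{-1/2}$ times independent standard normal variables on the probability space $(B_c,dz/|B_c|)$.

For a standard normal $\gamma$ we have $\mathbb E\cos(t\gamma)=e^{-t^2/2}$. So on the closed span of all the layers,

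$$2F(x)=\|x_{\rm free}\|^2+\sum_{c\ge1}\Phi\big(\|x_{U_c}\|^2+\|x_{W_c}\|^2\big),\qquad\Phi(t)=t+2\epsilon(1-e^{-t/2}), \tag{12}$$

where subscripts denote orthogonal components. The function $\Phi$ is increasing and strictly concave, with $\Phi(0)=0$. Since (12) is even in each coordinate, the derivative of $F$ vanishes along every layer vector whose coefficient is zero.

*Step 2: a schedule of moves.* A *particle* is a multiple of a layer vector, and its *mass* is its squared norm. The point $x_0$ is a sum of particles $j=1,2,\dots$ of masses $2^{-j}$, each in its own free layer. Thus $2F(x_0)=1$.

A *move* carries one particle into a previously unused layer by a rotation word. One end of every move will be free, so Lemma 4.2 applies on the corresponding affine plane. By (12), the resulting masses do not depend on the sizes of the layers or on which of their vectors are used. As $Z\to\infty$, the effect on the masses converges, uniformly on bounded sets, to that of an *ideal* move, which preserves $F$.

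Take two particles in free layers: a donor of mass $X>0$ and a receiver of mass $Y>0$. A *cycle* uses a fresh index $c$ and consists of four moves:

1. the donor moves to $U_c$;
2. the receiver moves to $W_c$;
3. the donor moves to a new free layer;
4. the receiver moves to a new free layer.

Suppose the moves are ideal. After the first, the donor has mass $\Phi^{-1}(X)$. After the second, the two masses add up to $\Phi^{-1}(X+Y)$. The third leaves the receiver's mass unchanged. The final masses are therefore

$$Y'=\Phi\big(\Phi^{-1}(X+Y)-\Phi^{-1}(X)\big),\qquad X'=X+Y-Y' .$$

Since $\Phi$ is increasing and strictly subadditive, $Y<Y'<X+Y$. The total mass is preserved and the map is continuous. So repeated ideal cycles drive the donor's mass to zero.

In phase $j$, particle $j$ is the donor and particle $j+1$ the receiver. Choose first a finite number of cycles, and then $Z$, so that the actual moves of this phase leave the receiver with mass at least $X+Y-\epsilon2^{-j}$. Here $X,Y$ are the masses at the start of the phase. Particle $j$ is then *retired*. The phases are run in order, and each particle makes finitely many moves.

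After phase $j$, particle $j+1$ lies in a free layer and has mass at least $1-2^{-j-1}-\epsilon$. The cost $F(x_n)$ is nonincreasing. Hence, if the whole schedule is executed, $2F(x_n)\ge1-\epsilon$ for all $n$. This remains true if retired particles are erased along the way.

*Step 3: the chain.* Number the moves $k=1,2,\dots$ in the order of the schedule. Move $k$ has a source layer $S_k$, a target layer $S_k'$ and a parameter $Z_k$. Put $\epsilon_k=\epsilon2^{-k}/12$. Choose $\psi_k>0$ such that

$$\psi_k\le\epsilon_ke^{-(Z_k+1)},\qquad\psi_k\le\epsilon_l\psi_l\quad\text{if }l\text{ is the next move of the same particle}. \tag{13}$$

This can be done by working backwards from the last move of each particle.

No layer is the source of two moves. So we can choose the sizes $|S_k|$ recursively such that $r_k=\psi_k/|S_k|$ satisfies

$$r_{k+1}\le\epsilon_kr_k. \tag{14}$$

The last layer of each particle has size one. Choose the free layers so that, with one more vector $e$, they form an orthonormal basis of $L^2(B_0)$. Complete $U_c\cup W_c$ to an orthonormal basis of $L^2(B_c)$ by *extra* vectors. The words are as follows.

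- For move $k$, divide the weight $\psi_k$ equally among the rotation words with source in $S_k$, target in $S_k'$ and parameter $Z_k$.
- Each extra vector spans a word of length one with positive weight. The total weight of these words on $B_c$ is at most $\epsilon_kr_k$ for each of the four moves $k$ of cycle $c$.
- The line through $e$ is an idle word, whose weight is chosen to make $\sum p_w|w|=1$. This weight is at least $1-\epsilon/6$.

The stationary law is spanning, because the line through each vector of an orthonormal basis occurs. A word $w$ is drawn with probability at most $2p_w$, and

$$\sum_{w\text{ not idle}}2p_we^{|w|}\le2\Big(\frac\epsilon{12}+\frac{3\epsilon}{12}\Big)<1 .$$

So the return time to the idle state has an exponential moment, and the chain is geometrically ergodic.

*Step 4: the schedule is executed.* With probability at least $1-\epsilon/6$ the initial word is idle. Suppose that moves $1,\dots,k-1$ have been made, and that nothing else has changed the iterate except the erasure of retired particles.

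A rotation word whose source and target are both unoccupied has no effect, by Step 1. The idle word has no effect. Nor does an extra vector on an interval $B_c$ where the iterate vanishes. A word whose target holds a retired particle erases it in its first step and then does nothing more. The remaining words are of four kinds.

- Words that execute move $k$ have total weight $r_k$.
- Words whose target holds the particle waiting for move $k$ have weight at most $\epsilon_kr_k$, by (13).
- Words whose source or target holds another unretired particle have weight at most $2\sum_{l>k}r_l\le4\epsilon_kr_k$, by (13) and (14).
- Extra vectors on the interval of the current cycle have weight at most $\epsilon_kr_k$.

The first of these words to appear therefore executes move $k$, except with probability at most $6\epsilon_k$. The total probability of failure is at most $\epsilon/6+6\sum\epsilon_k<\epsilon$. □

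Both the dependence and the nonlinearity are needed in this example. If the same lines are drawn independently, the scheme converges by Theorem 1. If the chain is kept and $h$ is replaced by $y^2/2$, it converges by Theorem 2.

When $F$ can also be minimized along the current iterate, one more dimension removes the obstruction. The idea comes from rescaled greedy algorithms [17].

**Proposition 5.2** *Let $F$ be strongly convex and satisfy Assumption 3.1, and let $\{V_n\}$ be stationary and ergodic with a spanning law. If $x_n$ minimizes $F$ over $V_n+\mathbb Rx_{n-1}$, then $x_n$ converges in norm to the minimizer a.s.*

**Proof :** Inequality (11) still holds. So the $g_n$ are uniformly bounded and $\|P_{n+i}g_n\|\to0$ for each fixed $i\ge1$. For $u\in\mathscr H$, the quantity $\mathbb E\|Cu-r^{-1}\sum_{i\le r}P_{n+i}u\|$ does not depend on $n$. It tends to zero as $r\to\infty$, by the mean ergodic theorem. Hence $\mathbb E|\langle g_n,Cu\rangle|\to0$.

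Since $\langle g_n,x_n\rangle=0$, convexity gives $F(x_n)-F(Cu)\le-\langle g_n,Cu\rangle$. As $F(x_n)$ is monotone and $C$ has dense range, $F(x_n)\to\inf F$ a.s. Strong convexity gives convergence in norm. □

## 6 Conclusions

For convex costs that are bounded below and have a Lipschitz gradient, Algorithm 1 needs no preliminary truncation under independent or uniformly ergodic sampling from any spanning law. For exact minimization under merely stationary ergodic sampling, finite mean dimension is precisely the condition on the law of the dimension that protects strongly convex quadratic problems. It does not protect nonquadratic ones, even under geometric ergodicity.

Theorem 1 gives no rate, and the storage in Corollary 3.1 grows without bound. Theorems 2 to 4 concern noise-free steps that do not diminish. We have not determined how fast the stepsizes must decrease to restore convergence under slower mixing, and we have not treated subspaces chosen from the current Hessian as in [13].
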